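# An Exact Step-Size and Smoothness Criterion for a Projected Forward-Backward Algorithm under Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial projected forward-backward algorithm with linesearch of Suantai, Kankam and Cholamjiak can stall at a non-solution when the constraint is active. We replace its fixed first trial step by a prescribed nonincreasing sequence $(\sigma_k)$ and determine which sequences restore weak convergence. Consider the solvable convex problems in Hilbert spaces for which the constraint set meets the interior of the domain of the nonsmooth term and the gradient has a given concave modulus of continuity $\omega$. With summable inertia, the iterates converge weakly to a solution of every such problem if and only if
$$\sum_k\sigma_k=\infty,\qquad \sup_k k\sigma_k^2<\infty,\qquad \sum_k\sigma_k^2\omega(\sigma_k)^2<\infty .$$
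Hence square summability is unnecessary for Hölder gradients, and $\sigma_k=k^{-1/2}$ works exactly when $\int_0^1\omega(r)^2\,dr/r<\infty$. The second condition is necessary already in the plane. Our example for the third is infinite-dimensional. If the gradient is only bounded and uniformly continuous on bounded sets, square summability becomes necessary. Without a constraint qualification, no prescribed nonincreasing sequence works for all problems.

**Keywords:** constrained convex minimization; forward-backward algorithm; linesearch; diminishing step sizes; weak convergence

## 1. Introduction

We work in a real Hilbert space $H$ and consider the problem
$$\min_{u\in\Omega}F(u):=f(u)+g(u),\tag{1}$$
where $\Omega$ is closed and convex, $f$ is convex and differentiable, and $g$ is proper, lower semicontinuous and convex. Write $S_*$ for the solution set, $F_*$ for the optimal value, and
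$$T_\alpha w=\operatorname{prox}_{\alpha g}(w-\alpha\nabla f(w)).$$
For $\Omega=H$, Bello Cruz and Nghia [2] chose $\alpha$ by a linesearch that requires only uniform continuity and boundedness of $\nabla f$ on bounded sets. Suantai, Kankam and Cholamjiak [1] added inertia and a projection. Their method is the case $\sigma_k\equiv\sigma$ of the following one.

**Algorithm 1.** Fix $\phi\in(0,1)$, $\delta\in(0,\frac12)$, $\sigma_k>0$, $\theta_k\ge0$ and $u^0,u^1\in H$. For $k\ge1$, put
$$w^k=u^k+\theta_k(u^k-u^{k-1}),\qquad v^k=T_{\alpha_k}w^k,\qquad u^{k+1}=P_\Omega v^k,$$
where $\alpha_k$ is the largest $\alpha\in\{\sigma_k,\sigma_k\phi,\sigma_k\phi^2,\dots\}$ such that
$$\alpha\|\nabla f(T_\alpha w^k)-\nabla f(w^k)\|\le\delta\|T_\alpha w^k-w^k\|.\tag{2}$$

Theorem 1 of [1] asserts weak convergence to a point of $S_*$ when $\sigma_k\equiv\sigma$ and $\sum\theta_k<\infty$. Inequality (15) of that paper discards the term $F(v^k)-F_*$. This term can be negative if the constraint is *active*, that is, if $\inf_HF<F_*$. The assertion can then fail (Example 2 below). The underlying reason is the familiar fact that a composition of proximal maps is usually not the proximal map of the sum [3].

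The classical remedy is to take steps with $\sum\sigma_k=\infty$ and $\sum\sigma_k^2<\infty$. Passty [4] used them to obtain ergodic convergence of products of resolvents. They also give convergence of the iterates of projected subgradient methods [5] and incremental proximal methods [6, Proposition 3.4]. Penalty methods [7,8] use a summability condition that plays the same role for quadratic penalties. Slower regimes are treated in [8] under additional structure, such as strong minima. We know of no earlier result that gives convergence of the iterates for general problems (1) with active constraints beyond square summability.

In this work, we find the exact limit of this remedy for nonincreasing $(\sigma_k)$. Apart from summable steps, there are precisely two obstructions.

- Separating the proximal step from the projection causes a drift along $S_*$. This drift is harmless for all problems exactly when $\sigma_k=O(k^{-1/2})$.
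- An active constraint enlarges the right-hand side of (2). The linesearch then accepts steps that are too long for $f$, which leads to a square Dini condition on $\nabla f$.

For $\sigma_k=k^{-1/2}$, the errors in the usual quasi-Fejér inequality are not summable. We therefore compare the iterates with a moving reference pair, which absorbs good iterates and contracts toward a solution as the step decreases.

Section 2 collects four elementary lemmas. Section 3 states the theorems and proves convergence. Section 4 gives the examples that prove necessity and an application to image inpainting. Section 5 concludes.

## 2. Preliminaries

We use standard facts of convex analysis from [9].

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. A map $G$ *has modulus* $\omega$ if $\|Gx-Gy\|\le\omega(\|x-y\|)$ for all $x,y$.

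A modulus is subadditive and satisfies $\omega(qr)\le\max\{1,q\}\omega(r)$ for $q,r\geq 0$. Put $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. If $\nabla f$ has modulus $\omega$, then
$$D_f(x,y)\le\|x-y\|\,\omega(\|x-y\|)\quad\text{for all }x,y.\tag{3}$$

**Lemma 1.** *If a differentiable convex function $f$ satisfies (3), then*
$$\|\nabla f(x)-\nabla f(y)\|\le D_f(x,y)/r+\omega(r)\qquad(r>0).$$
*In particular, $\nabla f$ has modulus $2\omega$.*

**Proof.** If $G=\nabla f(x)-\nabla f(y)\ne0$, then
$$0\le D_f(x-rG/\|G\|,\,y)\le D_f(x,y)-r\|G\|+r\omega(r).$$
For the last assertion, take $r=\|x-y\|$. $\square$

**Lemma 2** (cf. [2])**.** *If $0<\alpha<\beta$ and $w\in H$, then*
$$\|w-T_\alpha w\|\le\|w-T_\beta w\|\le\tfrac\beta\alpha\|w-T_\alpha w\|.$$

**Proof.** Put $r_\alpha=\|w-T_\alpha w\|$. Monotonicity of $\partial g$ and the Cauchy–Schwarz inequality give $(r_\beta-r_\alpha)(r_\beta/\beta-r_\alpha/\alpha)\le0$. Both bounds follow. $\square$

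**Lemma 3.** *Let $\theta_k\ge0$ be summable and let $z\in H$. Suppose that, for $k\ge K$,*
$$\|u^k-z\|\le r_k,\qquad r_{k+1}\le r_k+3\theta_k\|u^k-u^{k-1}\|.$$
*Then $(u^k)$ is bounded and $(r_k)$ converges.*

**Proof.** The numbers $R_k=\max\{\|u^{K-1}-z\|,r_K,\dots,r_k\}$ satisfy $R_{k+1}\le(1+6\theta_k)R_k$, so they are bounded. The perturbations in the recursion are therefore summable. $\square$

**Lemma 4.** *Let $\omega$ be a modulus, and let $(\sigma_k)$ be positive and nonincreasing with $A:=\sup_kk\sigma_k^2<\infty$. Define*
$$b_k=\inf_{r>0}\Big(\frac{\sigma_k}r+\omega(r)\Big),\qquad \rho_k=\max\{r\in[0,1]:48r\le\sigma_k\omega(r)\}.$$

*(i) If $\sum\sigma_k^2\omega(\sigma_k)^2<\infty$, then $\sum\sigma_k^2b_k^2<\infty$.*

*(ii) If $\sum\sigma_k^2\omega(\sigma_k)^2=\infty$, then $\sum\rho_k^2=\infty$.*

**Proof.** For a set $E$ of indices, put $\nu(E)=\sum_{k\in E}\sigma_k^2$. At most $A/s^2$ indices satisfy $\sigma_k\ge s$, so $\nu\{s\le\sigma_k<2s\}\le4A$ for every $s>0$.

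Choose $n_0\geq1$ with $2^{-n_0}\le\min\{\omega(1),1/\sigma_1\}$. For $n\ge n_0$, choose $s_n$ with $\omega(s_n)=2^{-n}$ and set
$$E_n=\{k:2^{-n}s_n\le\sigma_k<2^{n+6}s_n\}.$$
Then $\nu(E_n)\le4A(2n+6)$, and hence $\sum_n4^{-n}\nu(E_n)<\infty$.

For any nonnegative null sequence $(c_k)$, interchanging the order of summation shows that
$$\sum_k\sigma_k^2c_k^2<\infty\iff\sum_{n\ge n_0}4^{-n}\nu\{c_k>2^{-n}\}<\infty.$$
The sequences $b_k$, $\omega(\sigma_k)$ and $\rho_k/\sigma_k$ are null. It thus suffices to prove
$$\{b_k/2>2^{-n}\}\subset\{2\omega(\sigma_k)>2^{-n}\}\cup E_n,$$
$$\{\omega(\sigma_k)>2^{-n}\}\subset\{96\rho_k/\sigma_k>2^{-n}\}\cup E_n.$$

Let $k\notin E_n$. If $\sigma_k<2^{-n}s_n$, then $\omega(\sigma_k)\le2^{-n}$, and the choice $r=s_n$ gives $b_k\le2^{1-n}$. So $k$ belongs to neither left-hand side. Otherwise $\sigma_k\ge2^{n+6}s_n$. Then $\omega(\sigma_k)\ge2^{-n}$. Moreover, $r=2^{-n}\sigma_k/48$ lies in $[s_n,1]$, so $48r\le\sigma_k\omega(r)$ and $\rho_k\ge r$. Hence $k$ belongs to both right-hand sides. $\square$

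## 3. Results

We use the following conditions.

- **(A1)** $f:H\to\mathbb R$ is convex and differentiable, $g$ is proper, lower semicontinuous and convex, $\Omega$ is closed and convex, and $S_*\neq\emptyset$ with $F_*$ finite.
- **(A2)** On each bounded set, $\nabla f$ is bounded and uniformly continuous.
- **(A2$_\omega$)** $\nabla f$ has modulus $\omega$.
- **(A3)** $\Omega\cap\operatorname{int}\operatorname{dom}g\ne\emptyset$.

Conditions (A1) and (A2) form the setting of [1]. Condition (A2$_\omega$) implies (A2), and (A3) holds whenever $g$ is finite.

From now on, $\phi$ and $\delta$ are fixed, and **$(\sigma_k)$ is positive and nonincreasing**. Call $(\sigma_k)$ *admissible* under a list of conditions if the iterates of Algorithm 1 converge weakly to a point of $S_*$ for every problem satisfying them. This must hold in every real Hilbert space, for all $u^0,u^1$ and all summable $\theta_k\ge0$.

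**Theorem 1.** *Let $\omega$ be a modulus. The sequence $(\sigma_k)$ is admissible under (A1), (A2$_\omega$) and (A3) if and only if*
$$\text{(C1) }\sum_k\sigma_k=\infty,\qquad\text{(C2) }\sup_kk\sigma_k^2<\infty,\qquad\text{(C3) }\sum_k\sigma_k^2\omega(\sigma_k)^2<\infty .$$

**Corollary 1.** *Under (A1), (A2$_\omega$) and (A3), the following hold.*

*(i) If $\omega(r)=Lr^\gamma$ with $L>0$ and $0<\gamma\le1$, admissibility is equivalent to (C1) and (C2).*

*(ii) The sequence $\sigma_k=\sigma/\sqrt k$ is admissible if and only if $\int_0^1\omega(r)^2\,dr/r<\infty$.*

Indeed, (C2) implies (C3) in case (i), and (ii) follows from the integral test. For example, if $\omega(r)=(\log(1/r))^{-\gamma}$ near zero, then $\sigma/\sqrt k$ is admissible exactly when $\gamma>\frac12$.

**Theorem 2.** *The sequence $(\sigma_k)$ is admissible under (A1), (A2) and (A3) if and only if $\sum\sigma_k=\infty$ and $\sum\sigma_k^2<\infty$.*

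**Theorem 3.** *No positive nonincreasing sequence is admissible under (A1) and (A2) alone. Each one fails on a problem with $\dim H\le2$ and affine $f$.*

The sufficiency in Theorem 2 is of the classical type discussed in the Introduction. This section proves the sufficiency assertions, and Section 4 proves the rest.

### 3.1. Basic estimates

Assume (A1), (A2) and (A3).

The linesearch terminates. Otherwise $r_\alpha=\|w^k-T_\alpha w^k\|$ would satisfy $\delta r_\alpha<\alpha\|\nabla f(T_\alpha w^k)-\nabla f(w^k)\|$ for all trial steps. By Lemma 2 the trial points are bounded. Hence (A2) gives first $r_\alpha\to0$ and then $r_\alpha/\alpha\to0$. This contradicts $r_\alpha/\alpha\ge r_{\sigma_k}/\sigma_k>0$.

For $p\in\Omega\cap\operatorname{dom}g$, convexity and (2) give
$$\alpha_k(F(v^k)-F(p))\le\langle w^k-v^k,v^k-p\rangle+\delta\|w^k-v^k\|^2.$$
As in [1], the projection inequality then yields
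$$\begin{aligned}\|u^{k+1}-p\|^2\le{}&\|w^k-p\|^2-2\alpha_k(F(v^k)-F(p))\\&-(1-2\delta)\|w^k-v^k\|^2-\|v^k-u^{k+1}\|^2.\end{aligned}\tag{4}$$

Let $z\in S_*$. By (A3) and the subdifferential sum rule, the normal cone to $\Omega$ at $z$ contains a vector $\lambda$ with $-\lambda\in\partial F(z)$. Thus
$$F(v)\ge F_*-\langle\lambda,v-u\rangle\qquad(v\in H,\ u\in\Omega).\tag{5}$$
Combining (4) and (5), we get
$$\|u^{k+1}-z\|^2\le\|w^k-z\|^2+\|\lambda\|^2\sigma_k^2-(1-2\delta)\|w^k-v^k\|^2.\tag{6}$$

Call $k$ a *backtracking index* if $\alpha_k<\sigma_k$. For such $k$, let $\hat v^k=T_{\alpha_k/\phi}w^k$ be the last rejected point. Put
$$\xi^k=\frac{w^k-v^k}{\alpha_k}+\nabla f(v^k)-\nabla f(w^k)\in\partial F(v^k).$$
By (2), Lemma 2 and the rejection of $\hat v^k$,
$$\|\xi^k\|\le\frac{1+\delta}{\alpha_k}\|w^k-\hat v^k\|\le\frac{1+\delta}{\phi\delta}\|\nabla f(\hat v^k)-\nabla f(w^k)\|.\tag{7}$$

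**Lemma 5.** *Assume (A1), (A2), (A3), (C1), $\sigma_k\to0$ and $\sum\theta_k<\infty$. If $\lim_k\|u^k-z\|$ exists and is finite for every $z\in S_*$, then $(u^k)$ converges weakly to a point of $S_*$.*

**Proof.** The iterates are bounded, so $\sum\|w^k-u^k\|<\infty$. By (6), $w^k-v^k\to0$. Hence $v^k-u^k\to0$, and (5) gives $\liminf F(v^k)\ge F_*$.

Fix $\eta>0$. We claim that there are indices $l(k)\ge k$ with
$$\sum_{j=k}^{l(k)-1}\alpha_j\le\eta,\qquad\limsup_kF(v^{l(k)})\le F_*.\tag{8}$$
Let $k'\geq k$ be the first index with $\sum_{j=k}^{k'}\sigma_j\ge\eta$.

Suppose $[k,k']$ contains a backtracking index, and take it as $l(k)$. Along backtracking indices, $\hat v^j-w^j\to0$ by Lemma 2. Thus $\xi^j\to0$ by (7) and (A2), and $F(v^j)\le F_*+o(1)$.

Otherwise $\alpha_j=\sigma_j$ on $[k,k']$. Summing (4) with $p\in S_*$ gives
$$\sum_{j=k}^{k'}\sigma_j(F(v^j)-F_*)\le o(1).$$
In this case, let $l(k)$ minimize $F(v^j)$ over $[k,k']$. This proves (8).

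By (8), every weak cluster point of $(u^{l(k)})$ belongs to $S_*$. By Opial's argument [10], $(u^k)$ has at most one weak cluster point in $S_*$. Indeed, for $q,q'\in S_*$ the sequence $\langle u^k,q-q'\rangle$ converges. Therefore $u^{l(k)}\rightharpoonup q\in S_*$, where $q$ does not depend on $\eta$.

For $p\in\Omega\cap\operatorname{dom}g$, summing (4) gives
$$\|u^{l(k)}-p\|^2-\|u^k-p\|^2\le2\eta(F(p)-F_*)+o(1).$$
Subtracting $\|u^{l(k)}-q\|^2-\|u^k-q\|^2=o(1)$, we obtain
$$\langle u^{l(k)}-u^k,q-p\rangle\le\eta(F(p)-F_*)+o(1).$$
Let $\bar u$ be any weak cluster point of $(u^k)$. Since $\eta$ is arbitrary, $\langle q-\bar u,q-p\rangle\le0$.

Now $\bar u\in\Omega\cap\overline{\operatorname{dom}g}$. Choose $p_0\in\Omega\cap\operatorname{int}\operatorname{dom}g$. Then $p=(1-s)\bar u+sp_0$ lies in $\Omega\cap\operatorname{dom}g$ for $0<s\le1$. Letting $s\to0$ gives $\bar u=q$. $\square$

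**Proof of sufficiency in Theorem 2.** By (6), Lemma 3 applies to
$$r_k=\Big(\|u^k-z\|^2+\|\lambda\|^2\sum_{j\ge k}\sigma_j^2\Big)^{1/2}.$$
Lemma 5 completes the proof. $\square$

### 3.2. Proof of sufficiency in Theorem 1

Assume (C1)–(C3) and fix $z\in S_*$. By Lemma 5, it suffices to show that $\|u^k-z\|$ converges. If $\inf_HF=F_*$, this follows from (4) and Lemma 3. So assume that $F(z_0)<F_*$ for some $z_0\in H$.

Translate $z$ to the origin, move the linear part of $f$ at $z$ into $g$, and subtract constants. Apart from the translation, this changes neither the iterates nor the test (2). We may therefore assume
$$z=0,\qquad f(0)=g(0)=0,\qquad\nabla f(0)=0,\qquad f\ge0 .$$

**Step 1. Every sufficiently large backtracking index satisfies**
$$\|u^{k+1}-u^k\|\le2\|w^k-u^k\|.\tag{9}$$

By (6), $R_k=\max_{j\le k}\|u^j\|$ satisfies $R_{k+1}^2\le(1+2\theta_k)^2R_k^2+\|\lambda\|^2\sigma_k^2$. Thus $\|w^k\|^2=O(1+\sum_{j\le k}\sigma_j^2)$. Condition (C3) and Kronecker's lemma give
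$$\omega(\sigma_k)\|w^k\|\to0.\tag{10}$$

At a backtracking index, $r=\|\hat v^k-w^k\|$ satisfies
$$\delta r<\sigma_k\omega(r)\le\omega(\sigma_k)\max\{\sigma_k,r\}.$$
Once $\omega(\sigma_k)\le\delta$, this forces $\|v^k-w^k\|\le r<\sigma_k$. Then $\|\xi^k\|=O(\omega(\sigma_k))$ by (7), and (10) yields
$$F(v^k)\le F(z_0)+\|\xi^k\|\|v^k-z_0\|=F(z_0)+o(1).$$
By (5), $\|v^k-u^k\|$ is bounded away from zero along large backtracking indices. Since $\|v^k-w^k\|<\sigma_k\to0$, eventually $\|v^k-u^k\|\le2\|w^k-u^k\|$. Nonexpansiveness of $P_\Omega$ gives (9).

**Step 2. Comparison with a reference pair.**

For $\alpha>0$, $y\in\Omega$ and $y'\in\operatorname{dom}g$, define
$$J_\alpha(y,y')=\frac{f(y)+g(y')}\alpha+\frac{\|y'-y\|^2}{2\alpha^2}+\frac{\|\lambda\|^2}2 .$$
Since $-\lambda\in\partial g(0)$ and $\langle\lambda,y\rangle\le0$, we have
$$J_\alpha(y,y')\ge\frac{f(y)}\alpha+\frac12\Big\|\frac{y'-y}\alpha-\lambda\Big\|^2\ge0.\tag{11}$$
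Convexity and the normalization give
$$J_{s\alpha}(sy,sy')\le J_\alpha(y,y')\qquad(0<s\le1).\tag{12}$$

Consider an index with $\alpha_k=\sigma_k$ and $b_k^2\le1/48$, where $b_k$ is defined in Lemma 4. Write $\alpha,b,w,v,u$ for $\sigma_k,b_k,w^k,v^k,u^{k+1}$, and put
$$n=v-u,\quad n'=y'-y,\quad h=J_\alpha(y,y'),\quad\hat h=J_\alpha(u,v),$$
$$\Delta=h-\hat h+\frac{\|n-n'\|^2}{4\alpha^2}.$$
We claim that
$$J_\alpha\big((1-\kappa)y+\kappa u,\ (1-\kappa)y'+\kappa v\big)\le h-\kappa\Delta\qquad(0\le\kappa\le\tfrac12)\tag{13}$$
and, with $\Delta_+=\max\{\Delta,0\}$,
$$\|u-y\|^2\le\|w-y\|^2+2\alpha^2\Delta_++24\alpha^2b^2(1+10h).\tag{14}$$

The left-hand side of (13) is at most
$$(1-\kappa)h+\kappa\hat h-\kappa(1-\kappa)\frac{\|n-n'\|^2}{2\alpha^2},$$
which proves (13).

For (14), put $d=w-u$ and $\zeta=d-(n-n')$. We have
$$\begin{aligned}
\alpha(g(v)-g(y'))&\le\langle w-v-\alpha\nabla f(w),v-y'\rangle,\\
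\alpha(f(u)-f(y))&\le\alpha\|\nabla f(u)\|\|d\|+\alpha\langle\nabla f(w),w-y\rangle,\\
0&\le\langle n,u-y\rangle .
\end{aligned}$$
Add these inequalities and use the identity
$$2\langle w-v,v-y'\rangle+2\langle n,u-y\rangle=\|w-y\|^2-\|u-y\|^2-\|n\|^2+\|n'\|^2-\|\zeta\|^2.$$
The result is
$$\|u-y\|^2-\|w-y\|^2\le2\alpha^2(h-\hat h)+Q,\tag{15}$$
where
$$Q=-\|\zeta\|^2+2\alpha\|\nabla f(w)\|\|\zeta\|+2\alpha\|\nabla f(u)\|\|d\|.$$

Let $q=(1+\hat h)^{1/2}$. By (11), $D_f(u,0)=f(u)\le\alpha q^2$. Lemma 1, applied with $qr$ in place of $r$, gives $\|\nabla f(u)\|\le q(\alpha/r+\omega(r))$ for every $r>0$. Hence $\|\nabla f(u)\|\le qb$.

Since $b<1$, only values $r>\alpha$ matter in the infimum defining $b$, so $\omega(\alpha)\le b$. Therefore
$$\alpha\|\nabla f(w)\|\le\alpha qb+\alpha\omega(\|d\|)\le2\alpha qb+b\|d\|.$$
By Young's inequality and $\|d\|^2\le2\|\zeta\|^2+2\|n-n'\|^2$,
$$\begin{aligned}Q&\le-\tfrac12\|\zeta\|^2+\big(16\alpha^2q^2b^2+4b^2\|d\|^2\big)+\big(8\alpha^2q^2b^2+\tfrac18\|d\|^2\big)\\&\le\tfrac12\|n-n'\|^2+24\alpha^2b^2(1+\hat h).\end{aligned}$$

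Next, (11) gives
$$\|n-n'\|^2/\alpha^2\le\big(\sqrt{2\hat h}+\sqrt{2h}\big)^2\le3\hat h+6h,$$
so $\hat h\le10h-4\Delta$. The right-hand side of (15) is thus at most
$$(2-96b^2)\alpha^2\Delta+24\alpha^2b^2(1+10h).$$
Since $0\le2-96b^2\le2$, this proves (14).

**Step 3. Construction of a moving reference pair.**

By (13) and (14), a step that moves away from $y$ supplies a better reference pair, up to a small error. To exploit this, define for $0<m<1$
$$V(x;y,m)=\frac{\|x-y\|^2}{1-m}+\frac{\|y\|^2}m=\|x\|^2+\frac{\|mx-y\|^2}{m(1-m)}.$$
The second expression shows that, for fixed $x$, neither of the following operations increases $V$:
$$(y,m)\mapsto(1-\kappa)(y,m)+\kappa(x,1),\qquad (y,m)\mapsto s(y,m).\tag{16}$$
Here $0\le\kappa<1$ and $0<s\le1$.

Put $B=8\sup_kk\sigma_k^2$, so that $\sigma_k\sum_{j\le k}\sigma_j\le B/4$. Let $h_*\ge0$ be the infimum of $J_\alpha(y,y')$ over all $\alpha>0$, $y\in\Omega$ and $y'\in\operatorname{dom}g$. By Lemma 4(i), the numbers
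$$\tau_k=48(11+10h_*)\sigma_k^2b_k^2$$
are summable.

Fix $\varepsilon\in(0,1)$ and choose $\beta,\bar y,\bar y'$ with $J_\beta(\bar y,\bar y')\le h_*+\varepsilon$. Let $K$ be any index so large that $\sigma_K\le\beta/4$, that $b_k^2\le1/48$ for $k\ge K$, and that (9) holds at all backtracking indices $k\geq K$. Start with
$$(y_K,y_K',m_K)=\frac{\sigma_K}\beta(\bar y,\bar y',1).$$
At stage $k\ge K$, let $\Delta_k$ be the quantity $\Delta$ of Step 2 for the pair $(y_k,y'_k)$ if $\alpha_k=\sigma_k$. At a backtracking index, let $\Delta_k=0$. Define
$$\kappa_k=\begin{cases}\dfrac{\sigma_k^2}{B(1-m_k)}&\text{if }\Delta_k>0,\\[2mm]0&\text{otherwise,}\end{cases}$$
$$(y_{k+1},y'_{k+1},m_{k+1})=\frac{\sigma_{k+1}}{\sigma_k}\Big[(1-\kappa_k)(y_k,y_k',m_k)+\kappa_k(u^{k+1},v^k,1)\Big].$$

Induction gives $0<m_k\le\sigma_k(\beta^{-1}+B^{-1}\sum_{j<k}\sigma_j)$ and
$$m_k+\kappa_k(1-m_k)\le\sigma_k\Big(\beta^{-1}+B^{-1}\sum_{j\le k}\sigma_j\Big)\le\tfrac12 .$$
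In particular, $m_k\le\frac12$ and $\kappa_k\le\frac12$. Also, $y_k\in\Omega$ and $y_k'\in\operatorname{dom}g$, since both sets are convex and contain $0$.

Put $h_k=J_{\sigma_k}(y_k,y_k')$. By (12) and (13),
$$h_*\le h_{k+1}\le h_k-\kappa_k\Delta_k\le h_K\le h_*+\varepsilon.\tag{17}$$

**Step 4. Convergence of $\|u^k\|$.**

Define
$$N_k(x)=\Big(V(x;y_k,m_k)+2B(h_k-h_*)+\sum_{j\ge k}\tau_j\Big)^{1/2}.$$
Then $N_k(x)\ge\|x\|$, and $N_k$ is $\sqrt2$-Lipschitz.

If $\alpha_k=\sigma_k$, dividing (14) by $1-m_k$ gives
$$V(u^{k+1};y_k,m_k)\le V(w^k;y_k,m_k)+2B\kappa_k\Delta_k+\tau_k.$$
Together with (16) and (17), this yields $N_{k+1}(u^{k+1})\le N_k(w^k)$. At a backtracking index, (16) and (17) give $N_{k+1}(u^{k+1})\le N_k(u^{k+1})$, and (9) applies. In both cases,
$$N_{k+1}(u^{k+1})\le N_k(u^k)+3\theta_k\|u^k-u^{k-1}\|.$$
By Lemma 3, $(u^k)$ is bounded. Moreover,
$$\limsup_k\|u^k\|\le N_K(u^K)+3\sum_{j\ge K}\theta_j\|u^j-u^{j-1}\|,$$
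where
$$N_K(u^K)^2\le\|u^K\|^2+\frac{2\sigma_K}\beta\|u^K-\bar y\|^2+2B\varepsilon+\sum_{j\ge K}\tau_j.$$

The construction can be started at every sufficiently large $K$. Letting $K\to\infty$ along a sequence that realizes the lower limit, we obtain
$$\limsup_k\|u^k\|^2\le\liminf_k\|u^k\|^2+2B\varepsilon.$$
Since $\varepsilon$ is arbitrary, $\|u^k\|$ converges. $\square$

**Remark 1.** For $\sigma_k=k^{-1/2}$, the weight $1/\sigma_k$ in $J_{\sigma_k}$ is comparable to the elapsed time $t=\sum_{j\le k}\sigma_j$. Thus $N_k^2$ is an adaptation of the classical energy $\|x-z\|^2+2t(F(x)-F_*)$ for gradient flows and proximal iterations; see [11].

## 4. Examples and an Application to Image Inpainting

We now examine the effect of each condition. Throughout the examples, $\theta_k=0$ and $u^0=u^1$. When $f$ is affine, the test (2) always accepts $\sigma_k$.

**Example 1 (summable steps).** Suppose $\sum\sigma_k<\infty$. Take $H=\Omega=\mathbb R$, $f=0$, $g=|\cdot|$ and $u^1=1+\sum\sigma_k$. Then $u^k\to1\notin S_*$.

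**Example 2 (steps that do not vanish).** Suppose $\inf\sigma_k>0$. In $\mathbb R^2$, take
$$f(x,t)=-t,\qquad g(x,t)=\tfrac12(x-t)^2,\qquad\Omega=\{t\le0\}.$$
The unique solution is $(0,0)$. Starting from $u^1=(\sigma_1,0)$, direct calculation gives $u^k=(x_k,0)$ with
$$x_{k+1}=\frac{(1+\sigma_k)x_k+\sigma_k^2}{1+2\sigma_k}.$$
This is a convex combination of $x_k$ and $\sigma_k$, so $x_k\ge\inf_j\sigma_j>0$. For $\sigma_k\equiv\sigma$, the algorithm remains at the non-solution $(\sigma,0)$.

**Example 3 (drift caused by the proximal step).** Suppose $\sigma_k\to0$ and $\sum\sigma_k=\infty$. We make the iterates oscillate along a segment of solutions. Related pathologies for other methods appear in [12].

Put $s_0=1$ and $c_0=1/\sigma_1$. We choose positive numbers $\varepsilon_i,s_i$ successively for $i\geq1$. Write
$$c_i=\varepsilon_is_i,\qquad M_i=1+\sum_{1\le j<i}\varepsilon_j,\qquad I_i=\{k:3s_i<\sigma_k<s_{i-1}/M_i\}.$$
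The requirements are
$$c_i\le c_{i-1}/3,\qquad c_i\sum_{k\in I_i}\sigma_k\ge2.\tag{18}$$
There are two ways to meet them.

**(a)** If (C2) fails, take $\varepsilon_i=2^{-i}$. Let $k_0$ be the first index with $\sigma_{k_0}<s_{i-1}/M_i$, and set $s_i=\sigma_l/4$ for some $l>k_0$. Then
$$c_i\sum_{k\in I_i}\sigma_k\ge2^{-i-2}(l-k_0)\sigma_l^2.$$
Since $\sigma_l\to0$ and $l\sigma_l^2$ is unbounded, a suitable $l$ gives (18).

**(b)** In general, take $c_i=c_{i-1}/3$. Since $\sum\sigma_k=\infty$, a sufficiently small $s_i$ gives (18). Then put $\varepsilon_i=c_i/s_i$.

In either case, $s_i<s_{i-1}/3$ and $\sum_{j>i}c_j\le c_i/2$. The sets $I_i$ are disjoint, nonempty, finite intervals of indices. Define
$$\Omega=[-\tfrac12,\tfrac12]\times[-1,0],\qquad f(x,t)=-t,$$
$$g(x,t)=-\sum_{i\ge1}\varepsilon_i\min\{t,\ell_i(x)\},\qquad\ell_i(x)=s_i\big(2+(-1)^ix\big).$$
The function $g$ is the sum of the affine function $-\sum\varepsilon_i\ell_i$ and the nonnegative function $\sum\varepsilon_i(\ell_i-t)_+$. It is therefore convex and lower semicontinuous. On $\Omega$, we have $F=0$ when $t=0$ and $F>0$ when $t<0$. Hence $g$ is proper and $S_*=[-\frac12,\frac12]\times\{0\}$. In case (a), $g$ is Lipschitz on $\mathbb R^2$, so (A3) holds.

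Start at $u^1=(0,0)$. Suppose $u^k=(x_k,0)$, and write
$$v^k=(x',t')=\operatorname{prox}_{\sigma_kg}(x_k,\sigma_k).$$
Since $g$ is nonincreasing in $t$, we have $t'\ge\sigma_k>0$. Near $v^k$, all but finitely many summands of $g$ are affine. The optimality condition therefore reads
$$x'=x_k+\sigma_k\sum_j\chi_j(-1)^jc_j,\qquad t'=\sigma_k\Big(1+\sum_j(1-\chi_j)\varepsilon_j\Big).$$
Here $\chi_j\in[0,1]$, with $\chi_j=1$ if $t'>\ell_j(x')$ and $\chi_j=0$ if $t'<\ell_j(x')$. As $|x'-x_k|\le\frac12$, we have $s_j\le\ell_j(x')\le3s_j$. The next iterate is $(x_{k+1},0)$, where $x_{k+1}$ is the projection of $x'$ onto $[-\frac12,\frac12]$.

Let $k\in I_i$. Then $t'>3s_i$, so $\chi_j=1$ for $j\ge i$. Consequently $t'\le\sigma_kM_i<s_{i-1}$, so $\chi_j=0$ for $j<i$. It follows that
$$(-1)^ix_{k+1}\ge\min\{\tfrac12,\ (-1)^ix_k+\tfrac12\sigma_kc_i\}.$$
By (18), the iterate after the block $I_i$ is $((-1)^i/2,0)$. Thus $(u^k)$ does not converge.

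**Example 4 (drift that the linesearch does not detect).** Suppose (C2) holds and (C3) fails. We use a maximum of affine functions with a new coordinate at each step, and smooth it by infimal convolution. Both devices come from the literature on complexity lower bounds [13,14].

By Lemma 4(ii), the nonincreasing sequence $(\rho_k)$ satisfies $0<\rho_k\le1$ and $\sum\rho_k^2=\infty$. Put $x_1=0$ and $x_{k+1}=x_k\pm\rho_k^2/8$. Choose the signs so that $x_k$ increases until it reaches or passes $\frac12$, then decreases until it reaches or passes $-\frac12$, and so on. Then $|x_k|\le1$, and $(x_k)$ does not converge.

Let $X=\mathbb R\times\ell^2$, and let $(e_k)$ be the standard basis of $\ell^2$. Set
$$q_k=(x_k,\rho_ke_k),\qquad d_k=q_k-q_{k+1},$$
$$A_k(q)=\frac{\langle d_k,q\rangle-\frac38\rho_k^2}{\sigma_k},\qquad f_0=\max\{0,\sup_kA_k\}.$$
We have $\rho_k\le\|d_k\|\le2\rho_k$. Hence $f_0$ is convex and Lipschitz with constant $\omega(1)/24$, and $f_0\ge0=f_0(0)$.

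Let $p=(1-s)q_k+sq_{k+1}$ with $0\le s\le\frac14$. The first coordinate contributes at most $\rho_j^2/8$ in absolute value to $\langle d_j,p\rangle$. The $\ell^2$ coordinate contributes at least $\rho_k^2/2$ if $j=k$, and at most $\rho_j^2/4$ if $j\ne k$. Thus $A_k(p)\ge0\ge A_j(p)$ for $j\ne k$, which proves
$$d_k/\sigma_k\in\partial f_0(q_k-sd_k)\qquad(0\le s\le\tfrac14).\tag{19}$$

Now define
$$\psi(q)=\frac16\int_0^{\|q\|}\omega(r)\,dr,\qquad f_1(q)=\min_{p\in X}\{f_0(p)+\psi(q-p)\}.$$
The minimum is attained because $f_0\ge0$ and $\psi$ is convex and coercive. The function $f_1$ is convex and Lipschitz with constant $\omega(1)/24$, and $f_1\ge0=f_1(0)$.

We check its smoothness. If $a=\|q\|\ge a'=\|q'\|>0$ and $r=\|q-q'\|$, then
$$6\|\nabla\psi(q)-\nabla\psi(q')\|\le\omega(a)-\omega(a')+2\omega(a)\min\{1,r/a\}\le3\omega(r).$$
By continuity, $\nabla\psi$ has modulus $\omega/2$ on all of $X$. If $p$ attains the minimum defining $f_1(q)$, it follows that
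$$f_1(q+h)\le f_1(q)+\langle\nabla\psi(q-p),h\rangle+\tfrac12\|h\|\omega(\|h\|)\qquad(h\in X).$$
Since $f_1$ is convex, it is differentiable with $\nabla f_1(q)=\nabla\psi(q-p)$. By Lemma 1, $\nabla f_1$ has modulus $\omega$.

The definition of $\rho_k$ gives
$$\frac{\omega(\|d_k\|/4)}6\ge\frac{\omega(\rho_k)}{24}\ge\frac{2\rho_k}{\sigma_k}\ge\frac{\|d_k\|}{\sigma_k}.$$
Hence $\nabla\psi(sd_k)=d_k/\sigma_k$ for some $s\in(0,\frac14]$. By (19), the point $q_k-sd_k$ attains the minimum defining $f_1(q_k)$. Therefore
$$q_k-\sigma_k\nabla f_1(q_k)=q_{k+1}.$$

Finally, on $H=X\times\mathbb R$, take
$$f(q,t)=f_1(q)-\frac{\omega(1)}\delta\,t,\qquad g=0,\qquad\Omega=\{t\le0\}.$$
The origin is a solution, and (A1), (A2$_\omega$) and (A3) hold. At $w=(q_k,0)$, the first trial point is $v=(q_{k+1},\sigma_k\omega(1)/\delta)$. It is accepted, because
$$\sigma_k\|\nabla f(v)-\nabla f(w)\|\le\sigma_k\omega(1)\le\delta\|v-w\|.$$
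Starting from $u^1=(q_1,0)$, we obtain $u^k=(q_k,0)$ for all $k\geq1$. Its first coordinate is $x_k$, so $(u^k)$ does not converge weakly.

**Proof of necessity in Theorem 1.** Example 1 shows that (C1) is necessary. Examples 2 and 3(a) then give (C2), and Example 4 gives (C3). $\square$

**Proof of necessity in Theorem 2.** By Theorem 1, an admissible sequence satisfies (C1), and it satisfies (C3) for every modulus. Suppose $\sum\sigma_k^2=\infty$. Choose $k_n$ with $\sum_{k\le k_n}\sigma_k^2\ge8^n$, and define the modulus
$$\omega(r)=\sum_{n\ge1}2^{-n}\min\{1,r/\sigma_{k_n}\}.$$
Then $\omega(\sigma_k)\ge2^{-n}$ for $k\le k_n$. So $\sum_k\sigma_k^2\omega(\sigma_k)^2\ge2^n$ for every $n$, contradicting (C3). $\square$

**Proof of Theorem 3.** Every positive nonincreasing sequence is covered by Example 1, Example 2 or Example 3(b). $\square$

**Application to image inpainting.** The model used in [1] has
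$$f(u)=\tfrac12\|\mathcal A(u-u_{\rm data})\|_F^2,\qquad g(u)=\mu\|u\|_*,$$
where $\mathcal A$ keeps the observed entries of an $M\times N$ matrix and $\mu>0$. Let $\Omega$ be any nonempty closed convex set, such as the pixel box $[0,1]^{M\times N}$. The objective is coercive, $g$ is finite, and $\nabla f$ has modulus $\omega(r)=r$.

By Corollary 1, Algorithm 1 with summable inertia and $\sigma_k=\sigma/\sqrt k$ converges to a solution of the constrained model for every $\sigma>0$. The sum of the first $k$ trial steps $\sigma_j$ has order $\sqrt k$, whereas it is $o(\sqrt k)$ for every square-summable sequence. For this particular model we assert only sufficiency.

## 5. Conclusions

We have characterized the prescribed nonincreasing trial steps for which the weak convergence theorem of [1] holds with active constraints under the qualification (A3). For Hölder gradients, square summability can be relaxed to $\sigma_k=O(k^{-1/2})$ and no further. For a general modulus, the only additional requirement is $\sum\sigma_k^2\omega(\sigma_k)^2<\infty$. Under the original smoothness assumption (A2), square summability cannot be relaxed.

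Two questions are not settled here: whether (C3) is necessary in a fixed finite dimension, and what the criterion becomes for nonmonotone trial steps.

## References

1. Suantai, S.; Kankam, K.; Cholamjiak, P. A projected forward-backward algorithm for constrained minimization with applications to image inpainting. *Mathematics* **2021**, *9*, 890.
2. Bello Cruz, J.Y.; Nghia, T.T.A. On the convergence of the forward-backward splitting method with linesearches. *Optim. Methods Softw.* **2016**, *31*, 1209–1238.
3. Yu, Y. On decomposing the proximal map. In *Advances in Neural Information Processing Systems 26*; 2013.
4. Passty, G.B. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. *J. Math. Anal. Appl.* **1979**, *72*, 383–390.
5. Alber, Ya.I.; Iusem, A.N.; Solodov, M.V. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Math. Program.* **1998**, *81*, 23–35.
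6. Bertsekas, D.P. Incremental gradient, subgradient, and proximal methods for convex optimization: A survey. arXiv:1507.01030.
7. Attouch, H.; Czarnecki, M.-O.; Peypouquet, J. Prox-penalization and splitting methods for constrained variational problems. *SIAM J. Optim.* **2011**, *21*, 149–173.
8. Attouch, H.; Cabot, A.; Czarnecki, M.-O. Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. arXiv:1601.00767.
9. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
10. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **1967**, *73*, 591–597.
11. Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **1991**, *29*, 403–419.
12. Bolte, J.; Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **2022**, *195*, 553–603.
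13. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
14. Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **2015**, *31*, 1–14.
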